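\documentclass{article}

\usepackage{geometry}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\VCD}{\mathrm{VC}}
\newcommand{\VD}{\mathrm{Vdim}}
\newcommand{\PD}{\mathrm{Pdim}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ra}{\rightarrow}
\newcommand{\bt}{\mathbf{t}}

\title{Primal and Dual Pseudo-Dimension: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Kleer and Simon showed that a class of $\{0,\dots,k\}$-valued functions
of pseudo-dimension $d$ can have dual pseudo-dimension $k\cdot 2^d$ if $d\ge2$, and
$k+2$ if $d=1$. We give a short, self-contained proof of their theorem, in which a
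single count of patterns replaces the case analysis. The count also yields a
stronger result. Together with a matching upper bound, it shows that the largest
possible dual pseudo-dimension is exactly $k(2^{d+1}-3)+2$ for all $d,k\ge1$.
Corresponding statements for the fat-shattering dimension follow.
\end{abstract}

\section{Introduction}\label{sec:intro}

The number of examples needed to learn a class of binary functions is governed by
its Vapnik-Chervonenkis (VC) dimension \cite{VC1971}. For functions with more than
two values, one first turns values into bits by comparing them with thresholds.
Allowing a separate threshold at each point leads to the pseudo-dimension $\PD$
\cite{Pollard1990,Haussler1992}, insisting on a common threshold leads to the
Vapnik-dimension $\VD$ \cite{Vapnik1989}, and asking for a margin around the
thresholds leads to the fat-shattering dimension \cite{Kearns1994}.

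It is convenient to write a class as a matrix $A$, with one row per function and
one column per point. Exchanging the roles of functions and points gives the
\emph{dual class} $A^\top$, whose dimensions are marked with a star. For binary
classes, Assouad \cite{Assouad1983} proved that
\begin{equation}\label{eq:assouad}
\VCD^*(A)\le 2^{\VCD(A)+1}-1 .
\end{equation}
The main theorem of Kleer and Simon \cite[Theorem~4.2]{KS} shows that any such
bound for the pseudo-dimension has to grow linearly with the number of
values.\footnote{All statement numbers of \cite{KS}, and all our comments on that
paper, refer to the arXiv version of August 2021.} It provides matrices with
entries in $\{0,\dots,k\}$ and $\PD(A)=d$ for which $\PD^*(A)=k\cdot2^d$ if
$d\ge2$, and $\PD^*(A)=k+2$ if $d=1$. The matrices are easy to describe, and the
work lies in showing that $\PD(A)\le d$. In \cite{KS} this is done by a case
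analysis of the possible positions of $2^{d+1}$ rows that shatter $d+1$ columns,
based on balance properties of the Boolean cube, with a separate lemma for $d=1$.

\medskip\noindent
The aim of this note is to prove that theorem (Theorem~\ref{th:main} below) without
the case analysis. The rows of the matrices come in $k$ blocks, and a row of block
$i$ takes only the values $i-1$ and $i$. Such a row cannot straddle two different
integer thresholds. Hence \emph{all columns of a shattered set have the same
threshold}, say $i$. At this threshold every row outside block $i$ is constant, so
the number of patterns exceeds the size of block $i$ by at most two.

The count is precise enough to tell how large the blocks may be. As a by-product,
we find that matrices with entries in $\{0,\dots,k\}$ and $\PD(A)\ge1$ satisfy
\begin{equation}\label{eq:sharp}
\PD^*(A)\le k\cdot\left(2^{\PD(A)+1}-3\right)+2
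\end{equation}
(Theorem~\ref{th:ub}), and that equality can occur for every $k$ and every value
of $\PD(A)$ (Theorem~\ref{th:sharp}). For $k=1$ this is \eqref{eq:assouad}, and for
$\PD(A)=1$ it is the bound $k+2$ of \cite{KS}. The other cases are, to our
knowledge, new.

\begin{remark}
The matrices we use, and the easy computation of their dual dimensions, are due to
Kleer and Simon \cite[Definition~5.2 and Lemma~5.3]{KS}. Indexing rows by bit
strings and reading the coordinates as columns is the standard argument for
\eqref{eq:assouad}. Our contribution to the proof of Theorem~\ref{th:main} is the
argument for $\PD(A)\le d$.
\end{remark}

\noindent\textit{Outline.}
Section~\ref{sec:definitions} fixes the notation and Section~\ref{sec:known}
recalls earlier bounds. The results are stated in Section~\ref{sec:results} and
proved in Section~\ref{sec:proofs}. For the theorem of Kleer and Simon, the reader
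needs only Sections~\ref{sec:definitions} and~\ref{subsec:main}.

\section{Preliminaries}\label{sec:definitions}

We keep the notation of \cite{KS}. Thus $[k]=\{1,\dots,k\}$ and
$[k]_0=\{0,\dots,k\}$. A \emph{matrix} is a function $A:X\times Y\ra\reals$, where
the set $X$ of \emph{rows} and the set $Y$ of \emph{columns} may be infinite. Its
transpose is given by $A^\top(y,x)=A(x,y)$.

\begin{definition}[Shattered sets]\label{def:shatter}
Let $J\subseteq Y$ be finite. A row $x$ \emph{realizes} the pattern
$b:J\ra\{0,1\}$ at the thresholds $\bt:J\ra\reals$ if, for all $y\in J$,
\[
A(x,y)\ge\bt(y)\iff b(y)=1 .
\]
\begin{enumerate}
\item $J$ is \emph{$P$-shattered} by $A$ if there are thresholds at which each of
the $2^{|J|}$ patterns is realized by some row.
\item $J$ is \emph{$V$-shattered} by $A$ if this is possible with a constant $\bt$,
called a \emph{uniform threshold}.
\item For $\gamma>0$, $J$ is \emph{$P_\gamma$-shattered} by $A$ if there are
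thresholds at which each pattern is realized by a row $x$ with
$|A(x,y)-\bt(y)|\ge\gamma$ for all $y\in J$.\footnote{In \cite{KS} this inequality
is required to be strict when $b(y)=0$. The difference matters only in
Theorem~\ref{th:fat}. That theorem needs the usual weak form, since with the strict
form $P^*_{1/2}(A)=0$ for every $[0,1]$-valued $A$.}
\end{enumerate}
\end{definition}

\begin{definition}[Combinatorial dimensions]
The suprema of the sizes of the $P$-, $V$- and $P_\gamma$-shattered sets are
denoted by $\PD(A)$, $\VD(A)$ and $P_\gamma(A)$. The \emph{dual dimensions}
$\PD^*(A)$, $\VD^*(A)$ and $P^*_\gamma(A)$ are the same quantities for $A^\top$.
\end{definition}

Both $\VD(A)$ and $P_\gamma(A)$ are at most $\PD(A)$. For a $\{0,1\}$-valued
matrix, $\VD(A)$ and $\PD(A)$ coincide with the VC-dimension $\VCD(A)$.

\begin{remark}\label{rem:integer}
If $A$ has entries in $[k]_0$, then thresholds for $P$- or $V$-shattering can be
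taken from $[k]$. Indeed, rounding the thresholds up to integers changes no
pattern, and an integer threshold outside $[k]$ gives the same bit in every row.
\end{remark}

\section{Known relations}\label{sec:known}

The bounds in this section explain in which sense the theorem of Kleer and Simon is
tight. None of them is used in our proofs. The first, due to Ben-David et al.,
comes from grouping the columns of a shattered set by their thresholds.

\begin{theorem}[\cite{BenDavid1995}]\label{th:bendavid}
If $A$ has entries in $[k]_0$, then $\PD(A)\le k\cdot\VD(A)$.
\end{theorem}

Applying a uniform threshold commutes with transposition, so \eqref{eq:assouad}
gives $\VD^*(A)\le2^{\VD(A)+1}-1$. Theorem~\ref{th:bendavid} for $A^\top$ then has
the following consequence.

\begin{corollary}[Folklore, see {\cite[Theorem~3.7]{KS}}]\label{cor:folklore}
If $A$ has entries in $[k]_0$ and $\PD(A)=d$, then
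$\PD^*(A)\le k\cdot(2^{d+1}-1)$. If moreover $\VD^*(A)$ is a power of two, then
$\PD^*(A)\le k\cdot2^d$.
\end{corollary}

The same two steps apply to the fat-shattering dimension, with some loss in the
margin. See \cite[Corollary~3.8]{KS}, which builds on Alon et al.~\cite{Alon1997},
and see Aiyer et al.~\cite{Aiyer2026} for a recent application to uniform
convergence of dual classes.

\section{Our results}\label{sec:results}

We begin by sharpening the first bound of Corollary~\ref{cor:folklore}. The case
$d=1$ is \cite[Theorem~4.1]{KS}.

\begin{theorem}\label{th:ub}
Let $d,k\ge1$. If $A:X\times Y\ra[k]_0$ satisfies $\VD(A)\le d$, then
\[
\PD^*(A)\le k\cdot\left(2^{d+1}-3\right)+2 .
\]
\end{theorem}

Next comes the theorem whose proof is our main concern. Its first part matches the
second bound of Corollary~\ref{cor:folklore}, and its second part matches
Theorem~\ref{th:ub} for $d=1$.

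\begin{theorem}[Kleer and Simon {\cite[Theorem~4.2]{KS}}]\label{th:main}
Let $k\ge1$.
\begin{enumerate}
\item For each $d\ge2$, some matrix $A:X\times Y\ra[k]_0$ satisfies
\[
\PD(A)=d,\qquad \VD^*(A)=2^d,\qquad \PD^*(A)=k\cdot2^d .
\]
\item Some matrix $A:X\times Y\ra[k]_0$ satisfies $\VD(A)=\PD(A)=1$ and
$\PD^*(A)=k+2$.
\end{enumerate}
\end{theorem}

Our proof of the second part works for every $d$, and shows that
Theorem~\ref{th:ub} is always tight.

\begin{theorem}\label{th:sharp}
For all $d,k\ge1$, some matrix $A:X\times Y\ra[k]_0$ satisfies
\[
\VD(A)=\PD(A)=d,\qquad \PD^*(A)=k\cdot\left(2^{d+1}-3\right)+2 .
\]
\end{theorem}

We end with the consequences for the fat-shattering dimension, where one matrix
serves all margins $1/(2k)$ at once. The first part below, and the existence claim
of the second part for $d=1$, are stated in \cite[Theorem~4.5]{KS}.

\begin{theorem}\label{th:fat}
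The following holds for matrices with entries in $[0,1]$.
\begin{enumerate}
\item For each $d\ge2$, some matrix $M$ with $\PD(M)=d$ satisfies
$P^*_{1/(2k)}(M)=k\cdot2^d$ for all $k\ge1$.
\item For each $d\ge1$, some matrix $M$ with $\PD(M)=d$ satisfies
$P^*_{1/(2k)}(M)=k\cdot(2^{d+1}-3)+2$ for all $k\ge2$. No matrix of
pseudo-dimension $d$ has a larger value.
\end{enumerate}
\end{theorem}

In particular, $\PD(M)=1$ is compatible with $\PD^*(M)=\infty$, which is
\cite[Corollary~4.3]{KS}.

\section{Proofs}\label{sec:proofs}

The upper bound is proved in Section~\ref{subsec:ub} and the lower bounds in
Section~\ref{subsec:main}. These two sections are independent of each other.
Section~\ref{subsec:fat} transfers the results to the fat-shattering dimension.

\subsection{Proof of Theorem~\ref{th:ub}}\label{subsec:ub}

We follow Assouad's argument, but let the rows with the smallest and the largest
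threshold supply the two constant patterns. For $d=1$, this use of the extreme rows
appears in \cite[Section~5.1]{KS}.

Suppose that a set $I$ of $k(2^{d+1}-3)+3$ rows is $P$-shattered by $A^\top$ with
thresholds $\bt:I\ra[k]$. Sort $I$ by increasing threshold, and call the first row
$x_{0\dots0}$ and the last row $x_{1\dots1}$. By the pigeonhole principle,
$2^{d+1}-2$ of the other rows have a common threshold $i$. Name them $x_b$, where
$b$ runs over the non-constant strings in $\{0,1\}^{d+1}$. As $I$ is shattered,
there is for each $j\in[d+1]$ a column $y_j$ such that
\[
A(x_b,y_j)\ge\bt(x_b)\iff b_j=1\qquad\text{for all }b\in\{0,1\}^{d+1}.
\]
This remains true with $i$ in place of $\bt(x_b)$. For non-constant $b$ nothing
changes, and for the two constant strings we have
\[
A(x_{0\dots0},y_j)<\bt(x_{0\dots0})\le i\le\bt(x_{1\dots1})\le A(x_{1\dots1},y_j).
\]
So $y_1,\dots,y_{d+1}$ are distinct and form a $V$-shattered set, contrary to
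$\VD(A)\le d$. \qed

\subsection{Proofs of Theorems~\ref{th:main} and~\ref{th:sharp}}\label{subsec:main}

Let $X$ be the disjoint union of \emph{blocks} $X_1,\dots,X_k$ of sizes
$s_1,\dots,s_k\ge1$, and let $Y$ be the set of all functions $y:X\ra\{0,1\}$. As in
\cite{KS}, define $A:X\times Y\ra[k]_0$ by
\begin{equation}\label{eq:matrix}
A(x,y)=i-1+y(x)\qquad\text{for }x\in X_i .
\end{equation}
Let $e_i=|\{i-1,i+1\}\cap[k]|\le2$ be the number of blocks adjacent to $X_i$.

\begin{lemma}\label{lem:blocks}
Let $d\ge1$. If $s_1\ge2^d$ and $s_i+e_i<2^{d+1}$ for all $i\in[k]$, then
\[
\VD(A)=\PD(A)=d,\qquad \VD^*(A)=\max_i s_i,\qquad \PD^*(A)=\sum_i s_i .
\]
\end{lemma}

\begin{proof}
Let $J\neq\emptyset$ be $P$-shattered by $A$ with thresholds $\bt:J\ra[k]$. If
$\bt(y)>\bt(y')$ for some $y,y'\in J$, then a row $x$ realizing $1$ at $y$ and $0$
at $y'$ gives a chain of integers
\[
A(x,y)\ge\bt(y)>\bt(y')>A(x,y') .
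\]
This is impossible, because two entries of a row differ by at most $1$. So $\bt$ is
constant, say equal to $i$. The rows in blocks before $X_i$, if any, all realize
the all-zeros pattern. The rows in blocks after $X_i$, if any, all realize the
all-ones pattern. Therefore
\begin{equation}\label{eq:count}
2^{|J|}\le s_i+e_i<2^{d+1},
\end{equation}
which proves $\PD(A)\le d$.

For the reverse inequality, name $2^d$ of the rows in $X_1$ as $x_b$ with
$b\in\{0,1\}^d$, and choose $y_1,\dots,y_d\in Y$ with $y_j(x_b)=b_j$. Then
$A(x_b,y_j)=b_j$, so $d\le\VD(A)\le\PD(A)$.

For the dual dimensions, give the rows of $X_i$ the threshold $i$. Each column $y$
then realizes the pattern $y$ on $X$. Hence $A^\top$ $P$-shatters all of $X$ and
$V$-shatters each block. Finally, if $x$ lies in an earlier block than $x'$, then
$A(x,y)\le A(x',y)$ for all $y$, so no uniform threshold gives $1$ at $x$ and $0$
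at $x'$. A set that is $V$-shattered by $A^\top$ thus lies within one block.
\end{proof}

For the first part of Theorem~\ref{th:main}, take $s_i=2^d$ for all $i$. The lemma
applies because $2^d+2<2^{d+1}$ for $d\ge2$.

For Theorem~\ref{th:sharp}, whose case $d=1$ is the second part of
Theorem~\ref{th:main}, take $s_i=2^{d+1}-1-e_i\ge1$. The lemma applies because
$e_1\le1$ gives $s_1\ge2^{d+1}-2\ge2^d$. Since $\sum_ie_i=2(k-1)$, the sizes add up
to $k(2^{d+1}-3)+2$. Both theorems are proved. \qed

\subsection{Proof of Theorem~\ref{th:fat}}\label{subsec:fat}

We use the merge-operation of \cite[Definition~5.7]{KS}, with one change: the
padding need not be zero. Let $A_k:R_k\times C_k\ra[k]_0$ be the matrix
\eqref{eq:matrix} with $k$ blocks, where
\begin{itemize}
\item in the first part, $k\ge1$ and $s_i=2^d$, and we put $c=0$;
\item in the second part, $k\ge2$ and $s_i=2^{d+1}-1-e_i$, and we put $c=1$.
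\end{itemize}
The rows of $M$ are the disjoint union of the sets $R_k$, and its columns are the
disjoint union of the sets $C_k$. For $y\in C_k$, let
\[
M(x,y)=\begin{cases}A_k(x,y)/k&\text{if }x\in R_k,\\ c/k&\text{otherwise.}\end{cases}
\]
Lemma~\ref{lem:blocks} gives $\PD(M)\ge d$. Using the threshold $(i-\frac12)/k$ on
block $i$ of $R_k$ gives $P^*_{1/(2k)}(M)\ge|R_k|$, and $|R_k|$ is the claimed value
in both parts. It remains to prove the upper bounds.

\paragraph{The primal dimension.}
Let $J\ne\emptyset$ be $P$-shattered by $M$. Suppose that $J$ contains $y\in C_k$
and $y'\in C_l$ with $k\ne l$. Every row has $M(x,y)=c/k$ or $M(x,y')=c/l$. So no
row realizes both the bit opposite to that of $c/k$ at $y$ and the bit opposite to
that of $c/l$ at $y'$, a contradiction. Thus $J\subseteq C_k$ for some $k$, and $J$
is $P$-shattered by $A_k$ with a constant row of value $c$ appended. As in
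Lemma~\ref{lem:blocks}, the integer thresholds all equal some $i\in[k]$. In the
first part, at most $2^d+2<2^{d+1}$ patterns are realized. In the second part, the
new row realizes the same pattern as the rows of block $2$ if $i=1$, and as the rows
of block $1$ if $i>1$, so \eqref{eq:count} still holds. Hence $|J|\le d$.

\paragraph{The dual dimension in the first part.}
Let a set $I$ of at least two rows be $P_{1/(2k)}$-shattered by $M^\top$. Its
thresholds are positive, so a column that gives the bit $1$ to a row of $R_l$ lies
in $C_l$. The all-ones pattern therefore forces $I\subseteq R_l$ for some $l$. Pick
distinct $x,x'\in I$ and two columns that, with margin $1/(2k)$, both give the bit
$1$ to $x'$ and give different bits to $x$. Their entries in row $x$ differ by at
least $1/k$. They also differ by at most $1/l$, since both columns lie in $C_l$.
So $l\le k$ and $|I|\le|R_l|\le k\cdot2^d$.

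\paragraph{The dual dimension in the second part.}
Let $M$ be any $[0,1]$-valued matrix with $\PD(M)=d$. The matrix
$N=\lfloor kM\rfloor$ has entries in $[k]_0$, and for integers $i$ we have
$N(x,y)\ge i$ iff $M(x,y)\ge i/k$. Hence $\VD(N)\le d$. Every interval
$(t-\frac1{2k},t+\frac1{2k}]$ contains a multiple of $1/k$, and moving a threshold
$t$ to this multiple preserves the patterns realized with margin $1/(2k)$. By
Theorem~\ref{th:ub},
\[
P^*_{1/(2k)}(M)\le\PD^*(N)\le k\cdot\left(2^{d+1}-3\right)+2 .
\]
This completes the proof. \qed

\begin{remark}
In \cite{KS} the padding is always zero, and Lemma~5.6 there asserts that the matrix
with block sizes $2,1,\dots,1,2$ keeps pseudo-dimension $1$ when a zero row is
appended. This is not so: at threshold $1$ on two suitable columns, the first block
realizes $01$ and $10$, the second block realizes $11$, and the zero row realizes
$00$. The choice $c=1$ avoids the problem. The proof of Theorem~\ref{th:main} in
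\cite{KS} is not affected, since it does not need the zero row.
\end{remark}

\end{document}
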